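\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Floquet spectrum of the splay state in large networks of neurons
coupled by pulses of finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of an asynchronous network is decided by many almost marginal
directions, which are sensitive to the number $N$ of neurons. We study them for
identical, globally coupled neurons with a positive velocity field, smooth
between reset and threshold. The pulses have a fixed shape, generated by a linear
filter of any order $L\ge1$; $\delta$-pulses and delays are excluded. For every
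coupling strength compatible with a splay state and all large $N$, we locate all
the Floquet multipliers and prove the following. (i) If the $r$th derivative of
the field is the first that differs at threshold and reset, the growth rates obey
an explicit law, with an error bound that is uniform from long to short
wavelengths. At short wavelengths they scale as $N^{-q}$, where $q$ is the
smallest even integer not below $L+r$, except where an explicit coefficient
vanishes. (ii) If the field is analytic and periodic, the exponents approach the
imaginary axis exponentially fast in the wavenumber, uniformly in $N$. In case (i),
and barring degeneracies, the mean-field spectrum decides the stability of large
networks unless $L=1$ and $r$ is even. The exception is real: we exhibit models
with exponential pulses whose mean-field eigenvalues are all stable, while every
large network has a number of unstable directions proportional to $N$.
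\end{abstract}

\maketitle

\section{Introduction}

Populations of interacting oscillators describe a wide range of biological and
physical systems~\cite{pikovsky}. In neural applications the interaction is
carried by pulses, and a basic question is when an asynchronous activity survives
a perturbation. The cleanest setting for this question is a globally coupled
network of $N$ identical neurons, each described by one variable. The asynchronous
regime is then the splay state, in which the neurons fire in turn at equal
intervals.

Two properties of the model govern its stability. One is the order $L$ of the
filter that generates the pulses: $L=1$ gives exponential pulses and $L=2$
includes the $\alpha$-pulses. The other is the order $r$ of the first derivative
of the velocity field that takes different values at threshold and reset. Leaky
integrate-and-fire (LIF) neurons have $r=0$, a continuous field with a corner has
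$r=1$, and a smooth periodic field has $r=\infty$.

The problem has been approached from two sides. Abbott and van
Vreeswijk~\cite{abbott} let $N\to\infty$ first and derived an eigenvalue equation
for the density of neurons. At finite $N$ one can instead linearize the firing
times~\cite{vres,bressloff} or the map that connects consecutive
spikes~\cite{zillmer}. The finite network has short-wavelength (SW) modes, with
wavenumber $k$ of order $N$, which the mean-field equation does not describe. For
$\alpha$-pulses and $r=0$ their exponents are of order $N^{-2}$. This was shown
for LIF neurons in Ref.~\cite{calamai} and for general fields in
Ref.~\cite{olmi12}, by an expansion in $1/N$ that breaks down in the
long-wavelength (LW) region $k\ll N$.

Olmi, Politi and Torcini~\cite{olmi14} then considered arbitrary $L$. For
$N=\infty$ and weak coupling they found growth rates of order $k^{-q}$, with
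$q=2\lfloor(L+1)/2\rfloor$ for $r=0$, and they gave a partly conjectural formula
for $r=1$. For finite networks they asked whether the agreement between the two
approaches extends to other pulses and fields, and answered with simulations.
These indicate an $N^{-4}$ law for $\alpha$-pulses and $r=1$ (see also
Ref.~\cite{calamai}) and an exponential decay in $k$ for analytic fields. To our
knowledge neither observation has been proved.

Here we treat all $L\ge1$ and all $r$, at finite $N$ and without assuming weak
coupling. We suppose that the field is positive and smooth on the closed interval
between reset and threshold, that the pulse shape does not depend on $N$, and that
$N$ is large. Theorem~\ref{th:all} locates every Floquet multiplier.
Theorem~\ref{th:law} gives the growth rates for finite $r$ through a single
formula, valid for both LW and SW modes. Theorem~\ref{th:an} proves the
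exponential decay for analytic periodic fields and identifies the critical rate.
For finite $r$, and barring degeneracies, we obtain a necessary and sufficient
condition for stability (Corollary~\ref{cor}). It coincides with the mean-field
condition unless $L=1$ and $r$ is even, and Theorem~\ref{th:ex} shows that for
$L=1$, $r=0$ the two can disagree. Such a disagreement was known for pulses whose
width shrinks as $1/N$~\cite{zillmer}; here the width is fixed.

The method is to reduce the characteristic equation to the comparison of one
local quantity at threshold and at reset. It develops the splitting of the
eigenvectors into slow and fast parts used in Ref.~\cite{olmi12}. The sums over
aliased harmonics that appear in the result are familiar from weakly coupled phase
oscillators~\cite{ashwin}, and the exponential estimate borrows the idea of
averaging up to an exponentially small remainder~\cite{neishtadt}.

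Section~\ref{sec:model} defines the model and derives its characteristic
polynomial. The limit $N=\infty$ is discussed in Sec.~\ref{sec:inf} and finite
networks in Sec.~\ref{sec:fin}. Section~\ref{sec:stab} draws the consequences for
stability, and Sec.~\ref{sec:sum} lists what remains open. Two calculations are
deferred to the appendices.

\section{The Model}
\label{sec:model}

The membrane potentials $X^1,\dots,X^N$ and the field $E$ obey
\begin{equation}
\dot X^j=F(X^j)+gE,\qquad
\prod_{l=1}^L\Big(\frac{d}{dt}+\alpha_l\Big)E=\frac KN\sum_m\delta(t-t_m),
\qquad K=\prod_{l=1}^L\alpha_l .
\end{equation}
A neuron that reaches $X=1$ is reset to $X=0$, and the $t_m$ are the times of
these spikes. We assume throughout that
\begin{equation}
F\in C^\infty([0,1]),\quad F>0,\qquad L\ge1,\quad\alpha_l>0,\qquad g<1,\quad g\ne0,
\tag{H}
\end{equation}
and that none of these data depends on $N$. Constants, including those implied by
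$O(\cdot)$, never depend on $N$, on the wavenumber $k$, or on the spectral
parameter $\lambda$ within its stated range. For a function of $X$ we write
$[f]=f(1)-f(0)$.

The single pulse $h(t)$ vanishes for $t<0$ and has Laplace transform
\begin{equation}
\hat h(s)=\frac K{\prod_l(s+\alpha_l)}=\frac K{s^L}\Big(1-\frac Ss+O(s^{-2})\Big),
\qquad S=\sum_l\alpha_l .
\label{hhat}
\end{equation}
In a splay state of period $T_N$ the spikes occur at $t_m=m\tau$, with
$\tau=T_N/N$. Put $\nu_p=2\pi ip/\tau$ and define the $\tau$-periodic function
\begin{equation}
\cE_\lambda(t)=\frac1N\sum_{m}e^{-\lambda(t-m\tau)}h(t-m\tau)
=\frac1{T_N}\sum_{p\in\mathbb Z}\hat h(\lambda+\nu_p)e^{\nu_pt}.
\label{cE}
\end{equation}
The first series converges for $\re\lambda\ge0$, and the second continues it
meromorphically. Sums over $p$ are symmetric, so the value at a jump is the mean
of the one-sided limits. The field of the splay state is $E_N=\cE_0$, and we call
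$\tilde E=E_N-1/T_N$ its ripple. For bounded $\lambda$ the terms $p\ne0$ add up to
$O(N^{-L})$, uniformly in $t$. This follows from Eq.~(\ref{hhat}) and, for $L=1$,
from $\sum_{p\ne0}e^{\nu_pt}/\nu_p=\tau/2-t$ on $(0,\tau)$.

The neuron reset at $t=0$ follows
\begin{equation}
\dot X=V(X,t):=F(X)+gE_N(t),\qquad X(0)=0,\quad X(T_N)=1 .
\label{orbit}
\end{equation}
Integration gives $1=\int_0^{T_N}F\,dt+g$, so no splay state exists for $g\ge1$.
For $g<1$ there is a unique $T>0$ such that
\begin{equation}
U(X):=F(X)+g/T>0\ \text{ on }[0,1],\qquad\int_0^1\frac{dX}{TF(X)+g}=1 .
\end{equation}
Indeed, the integral has a negative derivative in $T$, tends to $0$ as
$T\to\infty$, and starts from $1/g$ if $g>0$ and from $+\infty$ if $g<0$. For a
trial period near $T$, the ripple changes the time needed to reach threshold by
$O(1/N)$. By the intermediate value theorem, Eq.~(\ref{orbit}) therefore has a
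solution with $T_N=T+O(1/N)$ for every large $N$. We fix one such solution for
each $N$; the choice is immaterial. The velocity $V$ is bounded away from zero.
We set $\omega=2\pi/T$ and $\omega_N=2\pi/T_N$.

\subsection{Event-driven map}

Order the neurons by potential and observe the network just after each spike, as
in Refs.~\cite{zillmer,calamai}. This defines a map in $N+L-1$ variables, which is
smooth near the fixed point that represents the splay state. The Floquet
multipliers are the eigenvalues $\mu=e^{\lambda\tau}$ of its Jacobian $\mathbf J$,
and $\re\lambda$ is the growth rate per unit time.

The function $E_N-\cE_\lambda$ is continuous even for $L=1$, because the two jumps
cancel. Let $c_\lambda$ be its value at $t=0$, and let $\xi$ solve
\begin{equation}
\dot\xi=F'(X(t))\big(\xi-ge^{\lambda t}\cE_\lambda(t)\big),\qquad
\xi(0)=-F(0)-gc_\lambda .
\label{xi}
\end{equation}

\begin{lemma}
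With $\mu=e^{\lambda\tau}$ and
$\Delta_N(\lambda)=e^{\lambda T_N}(F(1)+gc_\lambda)+\xi(T_N)$,
\begin{equation}
(\mu-1)\det(\mu-\mathbf J)=\frac{\Delta_N(\lambda)}{V(1,0^-)}
\prod_{l=1}^L(\mu-e^{-\alpha_l\tau}).
\label{char}
\end{equation}
\end{lemma}

\begin{proof}
Append the spike time to the variables of the map, which adds the eigenvalue $1$.
If $u$ is the displacement of the spike, subtract from the perturbation of each
variable $u$ times its velocity just after the spike. The neuron that has been
reset acquires the perturbation $-uV(0,0^+)$, so this is an invertible change to
$N+L$ variables $\mathbf w$.

One step now consists of three operations. First, the linearized flow acts for a
time $\tau$. Second, the perturbation $x$ of the leading neuron determines the
next displacement $u=-x/V(1,0^-)=:\mathbf c^T\mathbf w$. Third, this neuron is
discarded, the labels are shifted, and a vector $u\mathbf b$ is added. Its entries
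are $-uV(0,0^+)$ for the reset neuron and, for any other variable, $-u$ times the
jump of its velocity. The step is thus $\mathbf B+\mathbf b\mathbf c^T$, where
$\mathbf B$ is block triangular, nilpotent on the potentials, and has eigenvalues
$e^{-\alpha_l\tau}$ on the field. The left side of Eq.~(\ref{char}) equals
\[
\mu^N\prod_l(\mu-e^{-\alpha_l\tau})\,
\big(1-\mathbf c^T(\mu-\mathbf B)^{-1}\mathbf b\big).
\]

For $|\mu|>1$, the number $\mu^N\mathbf c^T(\mu-\mathbf B)^{-1}\mathbf b$ is the
displacement read off at time $T_N$ when the displacements $u_m=\mu^m$ are imposed
on all earlier spikes. It equals $-x(T_N^-)/V(1,0^-)$, where $x$ is the
perturbation of the neuron reset at $t=0$ and $x(0^+)=-V(0,0^+)$. Between spikes
the field is perturbed by
$-N^{-1}\sum_m\mu^mh'(t-m\tau)=-\frac d{dt}(e^{\lambda t}\cE_\lambda)$. At the
spike $m\tau$, $x$ jumps by $-g\mu^mh(0^+)/N$. Hence
$\xi=x+ge^{\lambda t}\cE_\lambda$ is continuous and solves Eq.~(\ref{xi}), and
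$\mu^NV(1,0^-)+x(T_N^-)=\Delta_N$. Analytic continuation removes the restriction
on $\mu$.
\end{proof}

\section{Theory ($N=\infty$)}
\label{sec:inf}

Let $Z=1/U$ be the phase-response curve. Let $X_\infty(t)$ solve $\dot X=U(X)$
with $X(0)=0$, and put $\cZ(t)=Z(X_\infty(t))$. The mean-field
eigenvalues~\cite{abbott,olmi14} are the zeros of the entire function
\begin{equation}
D(\lambda)=\frac{e^{\lambda T}-1}{\lambda}\prod_{l=1}^L(\lambda+\alpha_l)
-\kappa\int_0^T\cZ(t)e^{\lambda t}dt,\qquad\kappa=\frac{gK}T .
\label{D}
\end{equation}

\begin{lemma}
\label{lem:mf}
As $N\to\infty$, $\tau^{1-L}\det(e^{\lambda\tau}-\mathbf J)\to D(\lambda)$
uniformly on compact sets. For every large integer $k$, $D$ has $L+2k-2$ zeros in
$|\lambda|<(k-\frac12)\omega$ and none on the boundary.
\end{lemma}

\begin{proof}
On a circle that avoids $0$ and the $-\alpha_l$, we have
$g\cE_\lambda\to\chi:=g\hat h(\lambda)/T$ and $gc_\lambda\to g/T-\chi$. In the
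limit, $x=\xi-\chi e^{\lambda t}$ satisfies $x(0)=-U(0)$ and
$\frac d{dt}(\cZ x)=-\lambda\chi\cZ e^{\lambda t}$. Therefore
\[
\Delta_N/V(1,0^-)\to e^{\lambda T}-1-\lambda\chi\int_0^T\cZ e^{\lambda t}dt .
\]
Equation~(\ref{char}) gives the convergence on the circle, and the maximum
principle extends it to the interior.

On $|\lambda|=(k-\frac12)\omega$ one has
$|e^{\lambda T}-1|\ge c\max(1,|e^{\lambda T}|)$. An integration by parts bounds
the integral in Eq.~(\ref{D}) by $C\max(1,|e^{\lambda T}|)/|\lambda|$. The ratio
of the second term of $D$ to the first is thus $O(k^{-L})$, and Rouch\'e's theorem
gives the count.
\end{proof}

We now introduce the constants that describe the spectrum. Let $r$ be the smallest
integer with $[F^{(r)}]\ne0$, and $r=\infty$ if there is none. With
$\cD=U\,d/dX$, the time derivative along $X_\infty$, put
\begin{equation}
z_m=[\cD^mZ],\qquad\bar Z=\tfrac12\big(Z(0)+Z(1)\big).
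\end{equation}
Then $z_m=0$ for $m<r$. For finite $r$ we have $z_r\ne0$, and
$z_r=-U(0)^{r-2}[F^{(r)}]$ if $r\ge1$. For finite $r$ define
\begin{equation}
q=2\Big\lceil\frac{L+r}2\Big\rceil,\qquad
\Gamma=(-1)^{r+q/2}\kappa T^{q-1}\times
\begin{cases}
z_r,&L+r\text{ even},\\
\delta_{L1}\kappa\bar Zz_r-Sz_r-z_{r+1},&L+r\text{ odd},
\end{cases}
\label{Gamma}
\end{equation}
where $\delta_{L1}$ is the Kronecker symbol. We shall see in the next section
that, for large $k$, $D$ has one zero $\lambda_k^\infty$ near $ik\omega$, and that
at any coupling strength allowed by (H)
\begin{equation}
\re\lambda_k^\infty=\frac\Gamma{(2\pi k)^q}+O(k^{-q-1}).
\label{mflaw}
\end{equation}

For $r=0$ and even $L$ this is the weak-coupling formula (28) of
Ref.~\cite{olmi14}, whose equations we quote in the numbering of the arXiv
version. For odd $L+r$ our constant differs from those in Eqs.~(29) and (A10) of
that version. The term in $S$ has the opposite sign, and differentiation with
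respect to the phase contributes an additional factor $g+TF$. For $r=1$ and even
$L$ there is also the term $z_2=[F'^2]/U(0)-[F'']$. It is absent from Eq.~(A10),
and it vanishes for the symmetric fields simulated there. Finally, the term with
$\delta_{L1}$ is quadratic in $g$ and so lies beyond a weak-coupling calculation.

\section{Theory (finite $N$)}
\label{sec:fin}

From now on $\lambda$ lies in one of the discs
\[
B_k=\{|\lambda-ik\omega_N|\le\omega_N/4\},\qquad k_0\le k\le N/2,
\]
where $k_0$ is a large constant. We write $\phi_k=2\pi k/N$, and
$\langle\cdot\rangle$ denotes the average over one period $\tau$.

\subsection{Reduction to threshold and reset}

Put $w_p=\lambda+\nu_p$, so that $|w_p|\ge c\max(k,|p|N)$. On $\tau$-periodic
functions, $\partial_t+\lambda$ has the inverse
\[
\cR f(t)=\frac1{1-e^{-\lambda\tau}}\int_0^\tau e^{-\lambda s}f(t-s)\,ds .
\]
Let $\cR_0f$ be the primitive of $f-\langle f\rangle$ with zero average. In the
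supremum norm, $\|\cR\|=O(1/k)$ and $\|\cR_0\|=O(1/N)$. Define
\begin{equation}
\gamma_m(t)=\sum_pw_p^{-m}e^{\nu_pt},\qquad
\gamma_m^0(t)=\sum_{p\ne0}\nu_p^{-m}e^{\nu_pt}.
\end{equation}
On $(0,\tau)$ we have $\gamma_1=\tau e^{-\lambda t}/(1-e^{-\lambda\tau})$ and
$\gamma_1^0=\tau/2-t$. Hence $\gamma_m=\cR^{m-1}\gamma_1=O(k^{-m})$ and
$\gamma_m^0=\cR_0^{m-1}\gamma_1^0=O(N^{-m})$. Equations~(\ref{hhat}) and
(\ref{cE}) give, uniformly in $t$,
\begin{equation}
\cE_\lambda=\frac K{T_N}(\gamma_L-S\gamma_{L+1})+O(k^{-L-2}),\qquad
\tilde E=\frac K{T_N}(\gamma_L^0-S\gamma_{L+1}^0)+O(N^{-L-2}).
\label{Eexp}
\end{equation}

The next lemma expresses $\Delta_N$ through an approximate particular solution
$\eta$ of Eq.~(\ref{xi}) and an approximate invariant density $Q$ of
Eq.~(\ref{orbit}). Let $\cL=V\partial_X-F'$.

\begin{lemma}
\label{lem:bd}
Let $\eta(X,t)$ and $Q(X,t)$ be finite sums of products of a smooth function of
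$X$ and an absolutely continuous $\tau$-periodic function of $t$. Suppose that
they are bounded uniformly in $N$, $k$ and $\lambda$. Define
\begin{gather*}
\rho_1=(\partial_t+\lambda+\cL)\eta+gF'\cE_\lambda,\qquad
\rho_2=\partial_tQ+\partial_X(VQ),\qquad
\varepsilon=\big\langle\max_X(|\rho_1|+|\rho_2|)\big\rangle,\\
A(X)=Q(X,0)\,Y(X),\qquad Y(X)=F(X)+gc_\lambda+\eta(X,0).
\end{gather*}
Then
\begin{equation}
Q(1,0)\Delta_N(\lambda)=e^{\lambda T_N}A(1)-A(0)+O(\varepsilon).
\label{bd}
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi(t)=\xi(t)-e^{\lambda t}\eta(X(t),t)$ is uniformly bounded on
$[0,T_N]$, by Gronwall's inequality for $\xi$. It satisfies
$\dot\psi=F'\psi-e^{\lambda t}\rho_1$. Along the orbit, therefore,
$\frac d{dt}(Q\psi)=\rho_2\psi-e^{\lambda t}Q\rho_1$. Integrate over $[0,T_N]$ and
use $\psi(0)=-Y(0)$ and $\psi(T_N)=\Delta_N-e^{\lambda T_N}Y(1)$.
\end{proof}

\subsection{Location of the multipliers}

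In this subsection and in Appendix~\ref{appA}, the quantities
$U,Z,\cD,\kappa,z_m,\bar Z$ are computed with $T_N$ in place of $T$, so that
$V=U+g\tilde E$. Let $Pf=f-Z\langle Vf\rangle$ and define
\begin{equation}
\eta_1=-gF'\cR\cE_\lambda,\quad\eta_{m+1}=-\cR\cL\eta_m;\qquad
Q_0=Z,\quad Q_{m+1}=-P\cR_0\partial_X(VQ_m).
\label{rec}
\end{equation}
Since $\langle VZ\rangle=1$ and $\langle VPf\rangle=0$, each $\partial_X(VQ_m)$
has zero average, and so $\partial_tQ_{m+1}=-\partial_X(VQ_m)$. Also
$Q_1=-gZ'\cR_0\tilde E$, because $\langle\tilde E\cR_0\tilde E\rangle=0$. By
induction, for $m\ge1$,
\begin{equation}
\eta_m=O(k^{-L-m}),\qquad Q_m=O(N^{-L-m}),
\label{size}
\end{equation}
and the same bounds hold for each $X$-derivative. Moreover, $\eta_m$ and $Q_m$
depend on $X$ only through $F(X),\dots,F^{(m)}(X)$. They thus take the same values
at $X=0$ and $X=1$ when $m<r$.

For a fixed $M\ge1$ take $\eta=\sum_{m=1}^M\eta_m$ and $Q=\sum_{m=0}^MQ_m$. The
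residuals telescope to $\rho_1=\cL\eta_M$ and $\rho_2=\partial_X(VQ_M)$. Since
$F+gc_\lambda=U+O(k^{-L})$, Lemma~\ref{lem:bd} applies with
\begin{equation}
\varepsilon=O(k^{-L-M}),\qquad A=1+O(k^{-L}).
\label{eps}
\end{equation}

\begin{theorem}
\label{th:all}
Assume (H). There are $k_0$ and $N_0$ such that, for $N\ge N_0$, the $N+L-1$
multipliers fall into two groups.

(a) $L+2k_0-2$ of them, counted with multiplicity, have exponents that converge as
$N\to\infty$ to the zeros of $D$ in $|\lambda|<(k_0-\frac12)\omega$.

(b) The others are simple. They are $e^{\lambda_k\tau}$, $k_0\le k\le N/2$, and
their complex conjugates, where $\lambda_k\in B_k$ and
\[
\lambda_k=ik\omega_N+O(k^{-L-r}).
\]
If $r=\infty$, the error is $O(k^{-m})$ for every $m$. At fixed $k$, $\lambda_k$
converges to a zero $\lambda_k^\infty$ of $D$. These limits and their conjugates
are all the remaining zeros of $D$.
\end{theorem}

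\begin{proof}
Take $M=1$. By Eqs.~(\ref{bd}) and (\ref{eps}),
$Q(1,0)\Delta_N=e^{\lambda T_N}-1+O(1/k)$ on $B_k$, and $Q(1,0)$ does not depend
on $\lambda$. On the boundary of $B_k$, $|e^{\lambda T_N}-1|$ is bounded below by
an absolute constant. For large $k_0$, Rouch\'e's theorem gives exactly one zero
$\lambda_k$ of $\Delta_N$ in $B_k$. By Eq.~(\ref{char}) it yields a simple
multiplier.

Together with their conjugates these are $N-2k_0+1$ distinct multipliers; for even
$N$ the one with $k=N/2$ is real. Lemma~\ref{lem:mf} and Hurwitz's theorem supply
$L+2k_0-2$ further multipliers, as described in (a). The total is $N+L-1$, so none
is missing. By Lemma~\ref{lem:mf}, $D$ has exactly two zeros in the annulus
$(k-\frac12)\omega<|\lambda|<(k+\frac12)\omega$. Any limit point of $\lambda_k$
and its conjugate are such zeros, which proves the convergence.

Estimates on $\lambda_k$ need to be proved only for $k$ above a constant, since
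$\lambda_k\in B_k$ makes them trivial otherwise. For any fixed $M$ and large $k$,
Eq.~(\ref{bd}) at $\lambda=\lambda_k$ reads
\begin{equation}
T_N(\lambda_k-ik\omega_N)=-[\log A]+O(k^{-L-M}).
\label{master}
\end{equation}
For $r=0$ the right side is $O(k^{-L})$ by Eq.~(\ref{eps}). For $1\le r<\infty$
and $M=r+2$, only terms with $m\ge r$ contribute to $[Y]$ and $[Q]$, so it is
$O(k^{-L-r})$ by Eq.~(\ref{size}). For $r=\infty$ we have $[\log A]=0$ for every
$M$.
\end{proof}

\subsection{Fields with a jump in some derivative}

For even $q$ let
\begin{equation}
b_q=\sum_{p\ne0}(2\pi p)^{-q},\qquad
\Phi_q(\phi)=\sum_{p\in\mathbb Z}(\phi+2\pi p)^{-q}-b_q .
\end{equation}
The function $\Phi_q$ is convex on $(0,2\pi)$ and symmetric about $\pi$. It
behaves as $\phi^{-q}$ near $0$ and decreases to $\Phi_q(\pi)=(2^q-2)b_q>0$. For
example,
\[
\Phi_2=\frac1{4\sin^2(\phi/2)}-\frac1{12},\qquad
\Phi_4=\frac1{16\sin^4(\phi/2)}-\frac1{24\sin^2(\phi/2)}-\frac1{720}.
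\]
One more constant is needed:
\begin{equation}
\Gamma'=\begin{cases}
(-1)^{q/2}\kappa^2T^{q-1}\bar Zz_r,&L=1\text{ and }r\text{ even},\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}
\label{th:law}
Assume (H) and $r<\infty$. Uniformly for $N\ge N_0$ and $k_0\le k\le N/2$,
\begin{equation}
\re\lambda_k=\frac{\Gamma\,\Phi_q(\phi_k)-2\Gamma'b_q}{N^q}+O(k^{-q-1}).
\label{law}
\end{equation}
\end{theorem}

\begin{proof}
Put $n=L+r$, $\Sigma_m=\gamma_m(0)$, $\Sigma^0_m=\gamma_m^0(0)$ and
$s_m=\Sigma_m-\Sigma_m^0$. In Appendix~\ref{appA} we show that, for $M=r+2$ and
with the constants computed from $T_N$,
\begin{equation}
-[\log A]=(-1)^r\kappa\big\{z_rs_n-(Sz_r+z_{r+1})s_{n+1}\big\}+W+O(k^{-n-2}).
\label{jump}
\end{equation}
Here $W=0$ for $L\ge2$ and $W=O(k^{-n-1})$ for $L=1$. For $L=1$ and even $r$,
\begin{equation}
W=\kappa^2\bar Zz_r\,(s_{r+2}-2\Sigma^0_{r+2}).
\label{W}
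\end{equation}

Insert this into Eq.~(\ref{master}). Since $\lambda_k-ik\omega_N=O(k^{-n})$ and
$\partial_\lambda s_m=O(k^{-m-1})$, we may evaluate the $s_m$ at
$\lambda=ik\omega_N$. The error is $O(k^{-2n-1})$, which is $O(k^{-n-2})$. At this
point $w_p=i(\phi_k+2\pi p)/\tau$. Thus $s_m$ is imaginary for odd $m$, while for
even $m$
\[
s_m=(-1)^{m/2}\tau^m\Phi_m(\phi_k),\qquad\Sigma_m^0=(-1)^{m/2}\tau^mb_m .
\]
If $n$ is even, then $q=n$ and all terms but the first are $O(k^{-q-1})$. If $n$
is odd, then $q=n+1$, the first term is imaginary, and the next two give the real
part up to $O(k^{-q-1})$. In both cases we obtain Eq.~(\ref{law}) with constants
computed from $T_N$. Replacing $T_N$ by $T$ costs $O(N^{-1}k^{-q})$.
\end{proof}

Letting $N\to\infty$ at fixed $k$ proves Eq.~(\ref{mflaw}). For $\alpha$-pulses
and $r=0$, Eq.~(\ref{law}) reproduces Eq.~(7) of Ref.~\cite{olmi12} and Eq.~(29)
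of Ref.~\cite{calamai}. For $\alpha$-pulses and $r=1$ it gives $q=4$, $\Gamma'=0$
and
\begin{equation}
\Gamma=-g\alpha^2T^2\Big(\frac{2\alpha[F']-[F'^2]}{U(0)}+[F'']\Big).
\end{equation}
When this number is nonzero, we obtain the $N^{-4}$ law observed in
Refs.~\cite{calamai,olmi14}, together with its sign and spectral shape. The shape
is not the mean-field one: at $\phi_k=\pi$ the exponent is asymptotically
$7\pi^4/360\approx1.89$ times the value given by Eq.~(\ref{mflaw}).

\subsection{Analytic fields}

Suppose that $F$ extends to a real-analytic function of period $1$. Then $\cZ$ is
real-analytic with period $T$. Let $\sigma\in(0,\infty]$ be the half-width of the
largest strip $|\operatorname{Im}t|<\sigma$ in which $\cZ$ is holomorphic.

\begin{theorem}
\label{th:an}
Assume (H) and let $F$ be analytic and periodic. For every $0<\sigma'<\sigma$
there is $C$ such that
\begin{equation}
|\lambda_k-ik\omega_N|\le Ce^{-\omega\sigma'k}\qquad(N\ge N_0,\ k_0\le k\le N/2).
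\label{exp}
\end{equation}
No such bound holds for $\sigma'>\sigma$.
\end{theorem}

\begin{proof}
Appendix~\ref{appB} constructs, for large $k$, functions $\eta$ and $Q$ that are
periodic in $X$ and give $A=1+O(1/k)$ and $\varepsilon=O(e^{-\omega\sigma'k})$.
Then $A(0)=A(1)$, and Eq.~(\ref{bd}) yields
$e^{\lambda_kT_N}-1=O(e^{-\omega\sigma'k})$. This proves Eq.~(\ref{exp}).

Conversely, let Eq.~(\ref{exp}) hold for some $\sigma'$. Letting $N\to\infty$
gives $|\lambda_k^\infty-ik\omega|\le Ce^{-\omega\sigma'k}$. Between these two
points $D'=O(k^L)$, so
\[
\Big|\kappa\int_0^T\cZ e^{ik\omega t}dt\Big|=|D(ik\omega)|
=O(k^Le^{-\omega\sigma'k}).
\]
As $\cZ$ is real, it is then holomorphic for $|\operatorname{Im}t|<\sigma'$. Hence
$\sigma'\le\sigma$.
\end{proof}

In particular, the SW growth rates of an analytic periodic field are exponentially
small in $N$. For a sinusoidal field $\cZ$ is a trigonometric polynomial and
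$\sigma=\infty$, in agreement with the neutral directions found by Watanabe and
Strogatz~\cite{watanabe}.

\section{Stability of large networks}
\label{sec:stab}

\subsection{General criterion}

We call the splay state stable if all its multipliers lie inside the unit circle,
and unstable if one lies outside. Let $\Gamma_\pi=(2^{q-1}-1)\Gamma-\Gamma'$, so
that the numerator in Eq.~(\ref{law}) equals $2b_q\Gamma_\pi$ at $\phi_k=\pi$.

\begin{corollary}
\label{cor}
Assume (H) and $r<\infty$. Suppose that $\Gamma\ne0$, $\Gamma_\pi\ne0$, and that
$D$ has no zero on the imaginary axis. The splay state is stable for all large $N$
if
\[
\text{(i) every zero of $D$ has negative real part,}\qquad\text{and}\qquad
\text{(ii) }\Gamma_\pi<0 .
\]
Its largest growth rate is then $2b_q\Gamma_\pi N^{-q}+O(N^{-q-1})$. If (i) or
(ii) fails, it is unstable for all large $N$. Condition (i) implies (ii) unless
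$L=1$ and $r$ is even.
\end{corollary}

\begin{proof}
If (i) fails, Theorem~\ref{th:all} gives an unstable multiplier. If (ii) fails,
Eq.~(\ref{law}) gives one at $k=\lfloor N/2\rfloor$. By Eq.~(\ref{mflaw}),
condition (i) implies $\Gamma<0$, and hence (ii) whenever $\Gamma'=0$.

Assume both conditions. The function $\Gamma\Phi_q-2\Gamma'b_q$ increases on
$(0,\pi]$ to the negative value $2b_q\Gamma_\pi$ and behaves as $\Gamma\phi^{-q}$
near $0$. It is therefore at most $-c\phi^{-q}$. By Eq.~(\ref{law}),
$\re\lambda_k\le-c'k^{-q}$ for all $k$ above a constant. The remaining exponents,
whose number is fixed, converge to zeros of $D$. This proves stability. It also
shows that the largest growth rate is attained at $k\ge c''N$, where the error in
Eq.~(\ref{law}) is $O(N^{-q-1})$.
\end{proof}

\subsection{Exponential pulses}

We now show that condition (ii) cannot be dropped. Take $L=1$, $\alpha_1=\alpha$
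and
\begin{equation}
F(X)=a+e^{-X},\qquad a>0,\quad0<g<1 .
\label{exF}
\end{equation}
Put $\beta=a+g/T$ and $\vartheta=g\bar Z/T$. Neither depends on $\alpha$, and
$0<\vartheta<1$ because $gZ/T=g/(g+TF)$.

\begin{theorem}
\label{th:ex}
For the model (\ref{exF}) with $L=1$ and $0<\alpha<\beta/(1-\vartheta)$, all the
mean-field eigenvalues have negative real part. If $\alpha<\beta$, the splay state
is stable for all large $N$. If $\beta<\alpha<\beta/(1-\vartheta)$, there is $c>0$
such that it has at least $cN$ unstable multipliers for all large $N$.
\end{theorem}

\begin{proof}
Here $r=0$, $q=2$, $\kappa=g\alpha/T$ and $\cD Z=1-\beta Z$. Thus $z_0>0$,
$z_1=-\beta z_0$, and
\[
\Gamma=\kappa Tz_0\big(\alpha(1-\vartheta)-\beta\big)<0,\qquad
\Gamma_\pi=\kappa Tz_0(\alpha-\beta).
\]
An integration by parts in Eq.~(\ref{D}), using $\dot\cZ=1-\beta\cZ$, gives
\[
\lambda(\lambda-\beta)D(\lambda)=e^{\lambda T}H_1(\lambda)-H_0(\lambda),\qquad
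H_j=\lambda^2+\big(\alpha-\beta-\kappa Z(j)\big)\lambda-\alpha a\quad(j=0,1).
\]
For real $v$,
\[
|H_1(iv)|^2-|H_0(iv)|^2=2\kappa z_0\big(\beta-\alpha(1-\vartheta)\big)v^2 ,
\]
which is positive for $v\ne0$. Also $D(0)=\alpha\int_0^T(1-g\cZ/T)\,dt>0$. So $D$
has no imaginary zero.

The polynomial $H_1$ has one positive and one negative root. For $0<\theta<1$ we
have $\theta|H_0|<|e^{\lambda T}H_1|$ on the imaginary axis and on large
semicircles in the right half-plane. By Rouch\'e's theorem,
$e^{\lambda T}H_1-\theta H_0$ has exactly one zero in that half-plane. Letting
$\theta\to1$, Hurwitz's theorem shows that $\lambda(\lambda-\beta)D$ has at most
one there, counted with multiplicity. This zero is $\lambda=\beta$, so $D$ has
none.

Corollary~\ref{cor} now gives stability for $\alpha<\beta$. Finally,
Eq.~(\ref{law}) becomes
\begin{equation}
\re\lambda_k=\frac{\kappa Tz_0}{N^2}\Big(\frac{\alpha-\beta}6
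-\frac{\beta-\alpha(1-\vartheta)}4\cot^2\frac{\phi_k}2\Big)+O(k^{-3}).
\end{equation}
For $\alpha>\beta$ and large $N$, this is positive for all $\phi_k$ in a fixed
interval ending at $\pi$.
\end{proof}

The window $\beta<\alpha<\beta/(1-\vartheta)$ is nonempty for every $a>0$ and
$0<g<1$. Its relative width $\vartheta/(1-\vartheta)$ is of order $g$ for small
$g$, so it is invisible in a first-order weak-coupling theory.

\section{Summary and open problems}
\label{sec:sum}

Under assumption (H) we have described the whole Floquet spectrum of the splay
state of a large network. Apart from a bounded number of LW modes, each exponent
is determined, up to any inverse power of the wavenumber, by the derivatives of
the velocity field at threshold and reset. For finite $r$ this leads to
Eq.~(\ref{law}), which extends the mean-field scaling of Ref.~\cite{olmi14} to
finite $N$, finite coupling and every order of discontinuity. For analytic
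periodic fields the exponents are exponentially close to the points $ik\omega_N$.
For finite $r$ and nondegenerate parameters, the mean-field spectrum predicts the
stability of large networks correctly except, possibly, for exponential pulses and
even $r$. In that case the ripple of the field is large enough to add a constant
to the SW spectrum, and Theorem~\ref{th:ex} shows that this constant can reverse
the conclusion.

Several questions are left open. Our estimates require a fixed pulse shape with
$L\ge1$. They do not cover $\delta$-pulses or pulses of width $1/N$, nor
transmission delays, nor the periodically forced networks simulated in
Ref.~\cite{olmi14}. When $\Gamma$ or $\Gamma_\pi$ vanishes, further terms of
Eq.~(\ref{rec}) are needed to decide stability. For analytic fields we bound the
size of the SW exponents but do not determine their signs. It would also be
interesting to know which regime replaces the splay state in the window of
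Theorem~\ref{th:ex}.

\appendix

\section{The jump of $\log A$}
\label{appA}

We prove Eqs.~(\ref{jump}) and (\ref{W}). Recall that $n=L+r$, $M=r+2$, and that
all constants are computed with $T_N$. Functions of $t$ are evaluated at $t=0$
after the operators have acted. By Eq.~(\ref{Eexp}), for $m\ge0$,
\begin{equation}
d_m:=g\big(\cR^m\cE_\lambda-\cR_0^m\tilde E\big)(0)
=\kappa(s_{L+m}-Ss_{L+m+1})+O(k^{-L-m-2}),
\label{dm}
\end{equation}
and $Y=U-d_0+\eta$. Each factor $\tilde E$ is $O(k^{-L})$. If we drop the ripple
from $V$ and $P$ in the steps of Eq.~(\ref{rec}) that follow $\eta_1$ and $Q_1$,
then $\cL(Uf)=U\cD f$ and $\partial_X(VZf)=Z\cD f$. By induction, for $m\ge1$,
\begin{equation}
\begin{split}
\eta_m&=-gU\big((-\cD)^mZ\big)\,\cR^m\cE_\lambda+O(k^{-2L-m}),\\
Q_m&=gZ\big((-\cD)^mZ\big)\,\cR_0^m\tilde E+O(k^{-2L-m}).
\end{split}
\label{lead}
\end{equation}

\emph{The case $r=0$.} Equations~(\ref{size}) and (\ref{lead}) give
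$A=1-d_0Z+d_1\cD Z+O(k^{-L-2})$. Therefore
\[
-[\log A]=d_0z_0-d_1z_1+d_0^2\bar Zz_0+O(k^{-L-2}).
\]
The term in $d_0^2$ is absorbed by the error if $L\ge2$. If $L=1$, it gives
$W=\kappa^2s_1^2\bar Zz_0$. Now
\[
s_1=\Sigma_1=\frac\tau2\coth\frac{\lambda\tau}2,\qquad
\Sigma_2=-\partial_\lambda\Sigma_1=\Sigma_1^2-\frac{\tau^2}4,\qquad
\Sigma_2^0=-\frac{\tau^2}{12}.
\]
Hence $s_1^2=s_2-2\Sigma_2^0$, which is Eq.~(\ref{W}).

\emph{The case $r\ge1$.} Now $U$ and $Z$ have the same values at both ends, and
they denote these values below. We have
$Y(0)=U(1-\delta_{L1}\kappa Z\Sigma_1+O(k^{-2}))$ and $Q(0,0)=Z(1+O(k^{-2}))$. The
jumps $[Y]$ and $[Q]$ are $O(k^{-n})$, and their squares are $O(k^{-n-2})$ because
$n\ge2$. Hence
\begin{equation}
[\log A]=Z(1+\delta_{L1}\kappa Z\Sigma_1)\,[\eta_r+\eta_{r+1}]
+U\,[Q_r+Q_{r+1}]+O(k^{-n-2}).
\label{logA}
\end{equation}
The explicit terms of Eq.~(\ref{lead}) contribute $-(-1)^mz_md_m$ to
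$Z[\eta_m]+U[Q_m]$. With Eq.~(\ref{dm}), this produces the braces in
Eq.~(\ref{jump}). Everything else is $O(k^{-n-2})$ if $L\ge2$ and $O(k^{-n-1})$
if $L=1$.

It remains to compute $W$ for $L=1$ and even $r\ge2$. It comes from the factor
$\kappa Z\Sigma_1$ in Eq.~(\ref{logA}), and from the terms of $[\eta_r]$ and
$[Q_r]$ that contain one more factor $\tilde E$ than in Eq.~(\ref{lead}). Only the
highest derivative of $F$ in $\eta_r$ and $Q_r$ has a jump. Following it through
Eq.~(\ref{rec}), we find exactly
\[
[\eta_r]=g[F^{(r)}]\,(\cR V)^{r-1}\cR\cE_\lambda,\qquad
[Q_r]=g[Z^{(r)}]\,(P\cR_0V)^{r-1}\cR_0\tilde E,
\]
where $z_r=-U^{r-2}[F^{(r)}]=U^r[Z^{(r)}]$. To first order in the ripple,
\[
\cR Vf=U\cR f+g\cR(\tilde Ef),\qquad
P\cR_0Vf=U\cR_0f+g\cR_0(\tilde Ef)-g\langle\tilde E\cR_0f\rangle .
\]
The last term is constant in $t$ and is annihilated by any later $\cR_0$, so it
counts only in the final step. In the first-order terms we may replace $g\tilde E$
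by $\kappa\gamma_1^0$ and $g\cE_\lambda$ by $\kappa\gamma_1$. These replacements
and the higher orders in the ripple cost $O(k^{-r-3})=O(k^{-n-2})$. We obtain
\begin{equation}
W=\kappa^2Zz_r\,(\Sigma_1\Sigma_{r+1}+I-I^0),
\label{WI}
\end{equation}
where
\[
I=\sum_{j=1}^{r-1}\cR^j(\gamma_1^0\gamma_{r+1-j})(0),\qquad
I^0=\sum_{j=1}^{r-1}\cR_0^j(\gamma_1^0\gamma^0_{r+1-j})(0)
-\langle\gamma_1^0\gamma_{r+1}^0\rangle .
\]

The $j$th term of $I$ is the absolutely convergent series
\[
\sum_{p\ne p'}\frac1{w_p^{\,j}\,(w_p-w_{p'})\,w_{p'}^{\,r+1-j}} .
\]
Exchanging $p$ and $p'$ shows that the terms $j$ and $r+1-j$ cancel for
$2\le j\le r-1$. For $j=1$ we use
\[
\sum_{p:\,p\ne p'}\frac1{w_p(w_p-w_{p'})}
=\frac1{w_{p'}}\sum_{p:\,p\ne p'}\Big(\frac1{w_p-w_{p'}}-\frac1{w_p}\Big)
=\frac1{w_{p'}^2}-\frac{\Sigma_1}{w_{p'}} .
\]
Thus $I=\Sigma_{r+2}-\Sigma_1\Sigma_{r+1}$.

For $I^0$ the series is the same, with $\nu_p$ in place of $w_p$ and with
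$p,p'\ne0$. The same cancellation occurs. The inner sum for $j=1$ is now
$2/\nu_{p'}^2$, since $\sum_{p\ne0,p'}(\nu_p-\nu_{p'})^{-1}=1/\nu_{p'}$ and
$\sum_{p\ne0,p'}\nu_p^{-1}=-1/\nu_{p'}$. Moreover
$\langle\gamma_1^0\gamma^0_{r+1}\rangle=-\Sigma^0_{r+2}$. Hence
$I^0=3\Sigma^0_{r+2}$, and Eq.~(\ref{WI}) becomes Eq.~(\ref{W}).

\section{Exponentially accurate solutions for analytic fields}
\label{appB}

Here $U$ and $Z$ are computed with $T$. Use the coordinate
$y=\int_0^XZ(x)\,dx$, which has period $T$, so that $Z=\cZ(y)$. Write
$V=U+g\epsilon(t)$, where $\epsilon=E_N-1/T=O(1/N)$. With $Q=Z\varrho$ and
$\eta=U\zeta$, and using $F'=-U\cZ'$, the residuals of Lemma~\ref{lem:bd} are
\begin{gather*}
\rho_2=Z\big\{(\partial_t+\partial_y)\varrho+g\partial_y(\epsilon\cZ\varrho)\big\},
\qquad
\rho_1=U\big\{(\partial_t+\partial_y+\lambda)\zeta-f(\zeta)\big\},\\
f(\zeta)=g\cZ'\cE_\lambda-g\epsilon\,(\cZ\partial_y\zeta-\cZ'\zeta).
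\end{gather*}

Choose $\sigma_1<\sigma$ and $0<\theta<1$ with $\theta\sigma_1>\sigma'$. For
$u=\sum_ju_j(t)e^{ij\omega y}$ set
\[
\|u\|=\sum_je^{\omega\sigma_1|j|}\langle|u_j|^2\rangle^{1/2}.
\]
Multiplication by $\cZ$ or $\cZ'$ is bounded in this norm, and multiplication by
$\epsilon$ has norm $O(1/N)$. Let $\Pi$ be the projection on the harmonics
$|j|\le\theta k$, so that $\|\partial_y\Pi\|=O(k)$. Take $k$, and hence $N\ge2k$,
large. For $|j|\le\theta k$ and every $p$,
\[
|ij\omega+\nu_p|\ge|j|\omega,\qquad
|ij\omega+\nu_p+\lambda|\ge(k-\tfrac14)\omega_N-\theta k\omega\ge ck .
\]
The first inequality follows from $N\omega_N\ge2\theta k\omega$, and the second
from $|k+pN|\ge k$. By Parseval's identity in $t$, the operator
$(\partial_t+\partial_y)^{-1}\partial_y\Pi$, defined as zero on $j=0$, has norm at
most $1$. Likewise, $(\partial_t+\partial_y+\lambda)^{-1}\Pi$ has norm $O(1/k)$.
The equations
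\[
\varrho=1-g(\partial_t+\partial_y)^{-1}\partial_y\Pi(\epsilon\cZ\varrho),\qquad
\zeta=(\partial_t+\partial_y+\lambda)^{-1}\Pi f(\zeta)
\]
are therefore contractions on the range of $\Pi$, with constant $O(1/N)$. Since
$\cE_\lambda=O(1/k)$, their solutions satisfy
\[
\|\varrho-1\|=O(1/N),\qquad\|\zeta\|=O(k^{-2}),\qquad\|f(\zeta)\|=O(1/k).
\]

The same equations give $\|\partial_t\varrho\|=O(k/N)$ and
$\|\partial_t\zeta\|=O(1/k)$. In particular, the finitely many Fourier
coefficients of $\varrho$ and $\zeta$ are absolutely continuous in $t$. From
$\sup|u|\le\|u\|+\tau\|\partial_tu\|$ we get the pointwise bounds
$\varrho=1+O(1/N)$ and $\zeta=O(k^{-2})$. Hence $A=1+O(1/k)$.

Finally, the residuals contain only the discarded harmonics:
\[
\rho_2=gZ\,(1-\Pi)\partial_y(\epsilon\cZ\varrho),\qquad
\rho_1=-U(1-\Pi)f(\zeta).
\]
It follows that
$\varepsilon=O(ke^{-\omega\sigma_1\theta k})=O(e^{-\omega\sigma'k})$, as required.

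\end{document}
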